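# Unknown Sparse Interference in Panel Experiments: A Polynomial Gain Over the Switchback for Arbitrary Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ units and $T$ periods, a known sparse interference network lets an experimenter estimate the average total effect with mean squared error about $1/(nT)$. A switchback needs no network, but has error of order $1/T$. We ask whether the population still helps when the network is unknown. We assume bounded outcomes, carryover of known finite length, and a fixed network in which each unit is affected by at most $d$ others, with $d$ known, and affects at most $\log n$ units. Baselines and effects may otherwise vary arbitrarily over units and periods. For fixed $d$, and up to powers of $\log(nT)$, we prove that the minimax error lies between $T^{-1}n^{-1/(2d+2)}$ and $T^{-1}\min(n,T)^{-c/d^5}$. The lower bound covers adaptive designs. The upper bound uses a nonadaptive design and a nonconstructive estimator. Hence, when $n$ and $T$ are polynomially related, the switchback can be beaten by a power of $n$ if and only if $d$ stays bounded. No unbiased estimator improves on the order $1/T$, even when $d=1$.

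## 1 Introduction

Many experiments aim to compare treating everybody with treating nobody. Under interference this comparison is hard, and without restrictions a single experiment cannot estimate it consistently (Basse and Airoldi, 2018). The usual remedy is to specify who affects whom and to weight by exposure probabilities (Aronow and Samii, 2017). Recent minimax analyses also take that structure as given (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026).

Han, Bojinov and Basse (2021) asked whether repeating an experiment over time relieves the problem. They treat potential outcomes as arbitrary bounded numbers and hold the neighborhoods fixed over time. Their central limit theorems show that, without carryover, a longer horizon tolerates denser interference. Their estimators still use the neighborhoods. An experimenter who does not know them can run a switchback, in which all units share one treatment path (Bojinov, Simchi-Levi and Zhao, 2023). The whole population then counts as a single unit.

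Existing work on unknown networks changes the estimand or restricts the outcomes. Sävje, Aronow and Hudgens (2021) study an averaged direct effect. Yu et al. (2022) recover the total effect from additive outcomes and a known average baseline. Cortez, Eichhorn and Yu (2022) use a rollout during which the outcome functions stay fixed. Gleich, Laber and Volfovsky (2026) and Wang et al. (2026) learn networks in parametric bandit models.

These results leave open whether an unknown but fixed sparse network has any value in the design-based model itself. The obstacle persists at every horizon. An edge with an effect of order $T^{-1/2}$ cannot be reliably detected, yet one such edge per unit moves the total effect by as much as the standard error of a switchback. Averaging over units does not obviously help, because they may share shocks in any pattern.

We show that the network does have value. Theorem 1 gives a polynomial improvement on the switchback for every fixed degree, provided no unit affects more than $\log n$ units and $n$ and $T$ are polynomially related. It assumes no linearity, stability over time, independent errors or factor structure. Theorem 2 bounds the improvement available to any design, and together they identify bounded degree as the exact condition for a polynomial gain. The two exponents do not match, and we do not provide an efficient algorithm.

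Section 2 gives the setup, Section 3 the design and upper bound, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the appendices.

## 2 Setup

### 2.1 Assignments

Unit $i\in[n]$ receives $W_{i,t}\in\{-1,1\}$ in period $t\in[T]$, where $1$ denotes treatment. A *design* draws each period's assignments using external randomness and, possibly, all earlier assignments and outcomes. An estimator may use the assignments, the observed outcomes and the external randomness. We take $n\ge3$ and write $\ell=\log(nT)$.

### 2.2 Potential outcomes and the unknown network

**Definition 1 (Admissible network).** A family $N=(N_i)$ of subsets of $[n]$ is *admissible* if $i\in N_i$ and $|N_i|\le d+1$ for every $i$, and every unit belongs to at most $\log n$ of the sets.

The last condition excludes hubs. If all outcomes followed one unit's treatment, even a known network would give error of order $1/T$.

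**Assumption 1 (Local effects).** For some admissible network $N$, the potential outcome $Y_{i,t}(w)$ depends only on the entries $w_{j,s}$ with $j\in N_i$ and $t-p<s\le t$.

**Assumption 2 (Bounded outcomes).** $|Y_{i,t}(w)|\le1$ for all $i,t,w$.

These are the locality and boundedness conditions of Han, Bojinov and Basse (2021), with the full neighborhood assignment as the exposure. The experimenter knows $d\ge1$ and $p\ge1$, but not $N$. Let $\mathcal Y_{d,p}$ be the set of arrays satisfying both assumptions.

### 2.3 Causal effect and minimax risk

The average total effect and its minimax risk are
$$
\tau=\frac1{nT}\sum_{i,t}\{Y_{i,t}(\mathbf 1)-Y_{i,t}(-\mathbf 1)\},\qquad
\mathcal R_{d,p}(n,T)=\inf_{\text{design},\,\hat\tau}\ \sup_{Y\in\mathcal Y_{d,p}}\mathbb E(\hat\tau-\tau)^2 .
$$
The expectation is over the design only. We write $a\lesssim b$ when $a\le C\ell^Cb$ for a constant $C$ depending only on $d$ and $p$.

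There are two benchmarks. If $N$ is known, independent fair coins and the Horvitz–Thompson estimator give variance $\lesssim1/(nT)$, since each term is bounded and depends on $O(\ell)$ others. With one common coin per period, the same estimator needs no network and has variance $O(1/T)$.

## 3 Panel experiments with an unknown network of bounded degree

### 3.1 The design

Set
$$
K=2d+2,\qquad M=\big\lceil\min(n,T)^{1/(90K^4)}\big\rceil,\qquad M'=M^{5K}.
$$
The design interleaves several sub-experiments, called *replicates*. Replicate $\rho$ has weight $\pi_\rho$. There is one *reserved* replicate $*$ of weight $1/2$, one *large anchor* of weight $1/8$, and $M$ *ordinary anchors* of weight $1/(8M)$. The remaining weight $1/4$ is shared equally by $(M+1)M'$ *small* replicates.

**Definition 2 (Episodic saturation design).** All draws below are independent, and the design is also run on dummy periods $t\le0$.

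1. For every replicate $\rho$, give each unit $j$ a uniform label $c^\rho_j\in[K]$.
2. Toss a fair coin in each period. An *episode* of $p$ periods starts whenever a head follows $2p$ tails. Assign each episode to a replicate drawn from $\pi$.
3. In each period of an episode, draw $K$ values uniformly from $\{0,\frac1{2d},\dots,\frac12\}$. Draw each unit's treatment with mean equal to the value for its label in that replicate.
4. Outside episodes, assign treatments by fair coins.

### 3.2 A polynomial gain

**Theorem 1.** *Fix $d,p\ge1$. Under the episodic saturation design there is an estimator such that, for all $n\ge3$ and $T\ge1$,*
$$
\sup_{Y\in\mathcal Y_{d,p}}\mathbb E(\hat\tau-\tau)^2\ \lesssim\ \frac1{T\,\min(n,T)^{\gamma_d}},\qquad \gamma_d=\frac1{90(2d+2)^5}.
$$

The exponent does not depend on the carryover length. The estimator comes from the minimax theorem: we bound the Bayes risk for every prior on the potential outcomes.

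### 3.3 Why sparsity helps

A pilot sample finds the edges that can be detected, and weighting handles those. What remains is the average of a latent matrix $\theta$, with one row per unit and one column per label. A unit's unknown neighbors carry at most $d$ labels, so each row has at most $d$ nonzero entries. We observe $\theta$ with noise that may be correlated across units in any way.

Suppose first that the only difficulty is a common shift. If $x+u\mathbf 1$ and $x+u'\mathbf 1$ in $\mathbb R^{2d+1}$ both have at most $d$ nonzero entries, then $u=u'$. This fact has the polynomial form
$$
(u-u')^{2d+1}=\sum_{J\subseteq[2d+1]}(-1)^{|J^c|}\prod_{k\in J}(x_k+u)\prod_{k\in J^c}(x_k+u'), \tag{1}
$$
in which every term has at least $d+1$ factors of one kind. Products of distinct columns can be estimated without bias, so (1) can be averaged over units.

In general, shocks are shared at every scale, and no cutoff separates common noise from idiosyncratic noise. We divide the spectrum of the noise covariance into bands and argue in three steps.

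1. Under the posterior, bands that are not adjacent are nearly independent (Lemma 3).
2. Sparsity then prevents a unit from being uncertain in $d+1$ separated bands. Almost all units therefore fall into $d+1$ sets, each of which has one band that is essentially known (Lemmas 4 and 5).
3. A known band supplies the missing cutoff, and (1) determines the bands on its strongly correlated side (Lemma 6).

Extrapolation in the treatment probability is borrowed from Cortez, Eichhorn and Yu (2022). Conditioning until correlations become small follows Montanari (2008) and Raghavendra and Tan (2012). The second step is an energy-increment argument in the style of Frieze and Kannan (1999). Kotekal and Gao (2024) study a related one-dimensional problem of estimating a shift under sparse contamination.

## 4 Limits on what the population can contribute

### 4.1 Unbiased estimators

The gain in Theorem 1 requires bias.

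**Proposition 1.** *Let $n\ge8$. Under any design, an estimator that is unbiased for $\tau$ throughout $\mathcal Y_{1,1}$ has worst-case variance at least $4/(9\pi^2T)$.*

### 4.2 Arbitrary estimators

**Theorem 2.** *For each $d\ge1$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $T,p\ge1$,*
$$
\mathcal R_{d,p}(n,T)\ \ge\ \frac{c}{\ell\,T\,(n\log n)^{1/(2d+2)}}.
$$

With one unknown neighbor per unit, a population of size $n$ is thus worth at most about $n^{1/4}$ units. The proof uses two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Effects that fluctuate over time allow a whole block of units to imitate a single unit.

**Corollary 1.** *Fix $p$ and $\kappa\in(0,1)$, let $n^\kappa\le T_n\le n^{1/\kappa}$, and let $d_n\ge1$. There is a $\gamma>0$ with $T_n\mathcal R_{d_n,p}(n,T_n)\le n^{-\gamma}$ for all large $n$ if and only if $(d_n)$ is bounded.*

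## 5 Conclusion

A fixed sparse network can be useful even when it is unknown and its weak edges cannot be recovered. For bounded outcomes, finite carryover, no hubs and polynomially related $n$ and $T$, bounded degree is exactly the condition under which the population improves on a switchback by a power of $n$.

Two questions remain. The first is the exact exponent, which for $T\ge n$ we place between $c/d^5$ and $1/(2d+2)$. The second is whether an efficient estimator attains a polynomial gain. Our exponent is far too small for Theorem 1 to serve as a practical recommendation.

## Appendix A. Proof of Theorem 1

### A.1 Conventions and tools

For $x\in\mathbb R^m$, write $|x|$ for the Euclidean norm and $\langle x\rangle=m^{-1}\sum_ix_i$. Products of vectors are coordinatewise. A variable $X$ has *scale* $s$ if $\mathbb Ee^{uX}\le e^{u^2s^2/2}$ for all real $u$.

An event is *overwhelming* if its failure probability can be made $O((nT)^{-A})$, for any fixed $A$, by enlarging constants. Every variable in this appendix is bounded by $C(nT)^C$. We may therefore assume overwhelming events when bounding expectations. An overwhelming bound on a variable also passes to its conditional expectations.

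We use Hoeffding's inequality and four other standard tools.

**(T1) Local sums.** Let $N,N'$ be admissible. Suppose $X_i$ is centered, $|X_i|\le|v_i|$, and $X_i$ is a function of independent inputs attached to the units in $N_i\cup N_i'$. Then $\sum_iX_i$ has scale $C\sqrt\ell\,|v|$. Indeed, the terms split into $O(\ell)$ classes with disjoint inputs. Apply Hoeffding's inequality to each class and add the scales.

**(T2) Nets.** A unit ball of dimension $r$, in any norm, has a $1/2$-net of size at most $5^r$. The supremum of a $k$-linear form over $k$ unit balls is at most $2^k$ times its largest absolute value on the nets.

**(T3) Matrix Bernstein** (Tropp, 2012). If $X_t$ are independent, centered, symmetric $D\times D$ matrices with $\|X_t\|\le a$ and $\|\sum_t\mathbb EX_t^2\|\le a$, then $\mathbb P(\|\sum_tX_t\|\ge u)\le2De^{-u^2/(3a)}$ for $0<u\le1$.

**(T4) Efron–Stein** (Boucheron, Lugosi and Massart, 2013). If $F$ is a function of independent inputs and $F_t$ does not depend on input $t$, then $\operatorname{Var}F\le\sum_t\mathbb E(F-F_t)^2$.

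### A.2 Reductions

**Passing to a prior.** Replace $Y_{i,t}(w)$ by $\operatorname{sign}(Y_{i,t}(w)-U_{i,t})$, with independent $U_{i,t}$ uniform on $[-1,1]$. The experimenter can do this to the observed outcomes. The new array lies in $\mathcal Y_{d,p}$, and its total effect differs from $\tau$ by at most $4/(nT)$ in mean square.

We may thus assume binary outcomes, so the parameter and sample spaces are finite. Estimators with values in $[-2,2]$ form a compact convex set on which the risk is convex and continuous. By the minimax theorem, it suffices to construct, for each prior on $Y$, an estimator with the stated Bayes risk. Any extra randomization it uses can be averaged out.

**Splitting the estimand.** Divide the units into groups of size between $\min(n,T)/3$ and $\min(n,T)$. Fix one group and call it $[m]$. Its neighbors may lie anywhere in $[n]$. We have
$$
m\le T,\qquad M^{90K^4}\le Cm. \tag{2}
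$$
Fix $z\in\{-1,1\}$ and a residue class $\mathcal T\subseteq[T]$ modulo $4p$. Split $\mathcal T$ by fair coins into $I$ and $\mathcal T\setminus I$. It suffices to estimate
$$
\mu=\frac1{mT}\sum_{i\le m}\sum_{t\in I}Y_{i,t}(z\mathbf 1),
$$
since $\tau$ is a combination of such pieces with total absolute weight $16p$.

**Windows.** The window of $t$ consists of periods $t-p+1,\dots,t$. Write $W^t\in\{-1,1\}^{[n]\times[p]}$ for its assignments. It meets at most one episode. Let $\rho_t$ be that episode's replicate, or a fresh draw from $\pi$ if there is none. Let $\xi_t$ be the $K\times p$ array of means, with zeros outside the episode.

Given the labels, the windows in $\mathcal T$ are independent. The pairs $(\rho_t,\xi_t)$ are identically distributed, and $\rho_t$ is independent of $\xi_t$. The law of $\xi_t$ is invariant under row permutations and gives every array on the grid probability at least $c(d,p)>0$.

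### A.3 The pilot

Let $I_0=\{t\in\mathcal T\setminus I:\xi_t=0\}$. Each $t\in\mathcal T$ belongs to $I_0$ independently, with a constant probability $p_0$. The *pilot* consists of $I$, $I_0$, and the window assignments and outcomes for $t\in I_0$. Those assignments are uniform. Conditioning on $Y$ and the pilot therefore leaves the joint law of the labels and the windows in $I$ unchanged.

Expand $Y_{i,t}(w)=\sum_Ay_{iA,t}w_A$, where $A\subseteq[n]\times[p]$ and $w_A=\prod_{a\in A}w_a$. By Parseval's identity, $\sum_Ay_{iA,t}^2\le1$. Put
$$
\mathcal A(N')=\{(i,A):i\le m,\ A\subseteq N_i'\times[p]\}.
$$
The coefficients vanish outside $\mathcal A(N)$. For an estimated network $\hat N$, define the hidden indices and the known part by
$$
\mathcal H=\mathcal A(N)\setminus\mathcal A(\hat N),\qquad q_{i,t}=\sum_{A\subseteq\hat N_i\times[p]}z^{|A|}y_{iA,t}.
$$

**Lemma 1.** *The pilot determines an admissible $\hat N$ and a positive semidefinite $m\times m$ matrix $\Sigma$ with diagonal at most one such that, overwhelmingly,*
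$$
\max_{(i,A)\in\mathcal H}\Big|\sum_{t\in I}y_{iA,t}\Big|\lesssim\sqrt T,\qquad
\big\|(y_{iA,t})_{\mathcal H\times\mathcal T}\big\|\lesssim\sqrt T, \tag{3}
$$
$$
\sum_{t\in\mathcal T}(v^\top q_t)^2\lesssim T\,(v^\top\Sigma v+|v|^2)\quad\text{for all }v. \tag{4}
$$

*Proof.* For $t\in I_0$, the variable $\hat y_{iA,t}=Y_{i,t}W^t_A$ has mean $y_{iA,t}$. For an admissible $N'$, consider the matrix $\hat y-y$ with rows $\mathcal A(N')$ and columns $I_0$. By (T1) and independence of the columns, its bilinear form at any two unit vectors has scale $C\sqrt\ell$.

There are at most $(n+1)^{dm}$ choices of $(N_i')_{i\le m}$, and the nets in (T2) have size $e^{O(T)}$. Thus, overwhelmingly, all these matrices have operator norm at most $\lambda=C_0\ell\sqrt T$. Hoeffding's inequality gives the same bound for the absolute value of every row sum.

Choose an admissible $\hat N$ that passes the following test: for every admissible $N'$, the submatrix of $\hat y$ with rows $\mathcal A(N')\setminus\mathcal A(\hat N)$ obeys these two bounds. If none passes, choose arbitrarily. On the event above, $N$ passes. Taking $N'=N$ shows that $(y_{iA,t})_{\mathcal H\times I_0}$ obeys both bounds with $2\lambda$.

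By Hoeffding's inequality, $|\sum_Iy_{iA,t}-(2p_0)^{-1}\sum_{I_0}y_{iA,t}|\lesssim\sqrt T$ simultaneously over $\mathcal A(N)$. This gives the first part of (3).

Let $y_t$ be the vector of coefficients indexed by $\mathcal A(N)$, so that $|y_t|^2\le m$. Put $\Gamma=\sum_{\mathcal T}y_ty_t^\top+C_1m\ell\,\mathrm{Id}$. Apply (T3), with $a=1/(C_1\ell)$ and $u=p_0/2$, to the matrices $(1\{t\in I_0\}-p_0)\Gamma^{-1/2}y_ty_t^\top\Gamma^{-1/2}$. Overwhelmingly,
$$
\sum_{\mathcal T}y_ty_t^\top\preceq\frac2{p_0}\sum_{I_0}y_ty_t^\top+C_1m\ell\,\mathrm{Id}. \tag{5}
$$
Restricting (5) to $\mathcal H$ gives the second part of (3).

Finally, define $\hat q_t$ like $q_t$ with $\hat y$ in place of $y$. Let $\Sigma=cT^{-1}\sum_{I_0}\hat q_t\hat q_t^\top$, with $c$ small enough that the diagonal is at most one. The matrix $\hat q-q$ on $I_0$ has norm $O(\lambda)$, and $q_t$ is the image of $y_t$ under one linear map of bounded norm. So (5) gives (4). ∎

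From now on we condition on the event of Lemma 1, including when we form posteriors. Clipping the final estimate of $\mu$ to $[-1,1]$ makes the complementary event negligible.

### A.4 Reduction to a sparse latent matrix

For $t\in I$, define the bounded weighted outcome
$$
H_{i,t}=Y_{i,t}\prod_{(j,s)\in\hat N_i\times[p]}\frac{2\cdot1\{W^t_{j,s}=z\}}{1+z\,\xi_t(c_j^{\rho_t},s)}.
$$
Given the labels and $(\rho_t,\xi_t)$, its mean is
$$
q_{i,t}+\sum_{A:(i,A)\in\mathcal H}y_{iA,t}\,\phi_{iA}(c^{\rho_t},\xi_t). \tag{6}
$$
Here $\phi_{iA}(c,\xi)$ is a product over $(j,s)\in A$, with factor $z$ if $j\in\hat N_i$ and factor $\xi(c_j,s)$ otherwise. It has degree at most $d$ in each entry of $\xi$.

Let $\hat\mu_0=T^{-1}\sum_{t\in I}\langle H_t\rangle$. Through (7), all moments are conditional on $Y$ and the pilot. We have $\operatorname{Var}\hat\mu_0\lesssim1/(mT)$, because each of the three sources of variation contributes at most this much:

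- the assignments given their means, by (T1);
- the pairs $(\rho_t,\xi_t)$ given the labels, by their common law and the operator bound in (3);
- the labels, by (T1) and the first bound in (3).

We next divide the bias of $\hat\mu_0$ among the labels, using the Shapley (1953) value. For a polynomial $\phi$ and $S\subseteq[K]$, let $E_S\phi$ be the mean of $\phi(\xi_t)$ after the rows in $S$ are replaced by $z$. Let $\Lambda_k\phi$ be the average of $E_{S\cup\{k\}}\phi-E_S\phi$, where $S$ is the set of predecessors of $k$ in a uniform ordering of $[K]$. Then $\sum_k\Lambda_k\phi=\phi(z\mathbf 1)-\mathbb E\phi(\xi_t)$, and $\Lambda_k\phi=0$ if $\phi$ does not involve row $k$.

Our polynomials are determined by their values on the grid. Hence there is a bounded function $\omega_k$ with $\Lambda_k\phi=\mathbb E[\omega_k(\xi_t)\phi(\xi_t)]$ for all of them. Write $\psi_{iAk}(c)=\Lambda_k\phi_{iA}(c,\cdot)$.

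Give each $t\in I$ an independent uniform $k_t\in[K]$, and call $(\rho_t,k_t)$ its *mark*. Let $I_{\rho,k}$ be the set of periods marked $(\rho,k)$. Define
$$
Z^{\rho,k}=\frac{K}{\pi_\rho\sqrt T}\sum_{t\in I_{\rho,k}}\omega_k(\xi_t)H_t,\qquad
\theta^{\rho,k}_i=\frac{K}{\pi_\rho\sqrt T}\sum_{t\in I_{\rho,k}}\ \sum_{A:(i,A)\in\mathcal H}y_{iA,t}\,\psi_{iAk}(c^\rho).
$$
The vector $Z^{\rho,k}$ is observable, and $\theta^{\rho,k}$ is its mean given the labels and marks. Put $\zeta^{\rho,k}=Z^{\rho,k}-\theta^{\rho,k}$, and abbreviate $\theta^k=\theta^{*,k}$. Expression (6) equals $Y_{i,t}(z\mathbf 1)$ at $\xi_t=z\mathbf 1$. By symmetry of the labels,
$$
\mu=\mathbb E\hat\mu_0+KT^{-1/2}\,\mathbb E\langle\theta^1\rangle. \tag{7}
$$

We will reveal replicates one at a time, in an order chosen independently of the data, and never reveal $*$. The *analyst's information* consists of the pilot, this order and the revealed vectors $Z^{\rho,k}$. Let $\mathcal G$ contain in addition $Y$ and the periods, marks, labels and windows of the revealed replicates.

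**Lemma 2.** *Let $\rho$ be unrevealed and put $h=1/\pi_\rho$. Overwhelmingly $\|\theta^{\rho,k}\|_\infty\lesssim h$. The following hold conditionally on $\mathcal G$, on an overwhelming event in $\mathcal G$.*

1. *The mean $\bar\theta$ of $\theta^{\rho,k}$ depends on neither $\rho$ nor $k$, and $v^\top(\theta^{\rho,k}-\bar\theta)$ has scale $\lesssim h|v|$.*
2. *For $J\subseteq[K]$, the mean of $\prod_{k\in J}\theta^{\rho,k}$ does not depend on $\rho$, and its covariance matrix has norm $\lesssim h^{2|J|}$.*
3. *Given also all labels and marks, the $\zeta^{\rho,k}$ are independent over $k$, and $v^\top\zeta^{\rho,k}$ has scale $\lesssim h(v^\top\Sigma v+|v|^2)^{1/2}$.*
4. *The columns $\theta^1,\dots,\theta^K$ are exchangeable. For each $i$, at most $d$ of $\theta^1_i,\dots,\theta^K_i$ are nonzero.*

*Proof.* Let $I'\subseteq I$ be the periods of the unrevealed replicates, and let $\pi'\ge1/2$ be the total weight of those replicates. By (3) and Hoeffding's inequality, the sums of each hidden coefficient over $I'$ and over $I_{\rho,k}$ are overwhelmingly $\lesssim\sqrt T$. This gives the supremum bound.

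Given $\mathcal G$, the marks on $I'$ are independent, and $(\rho,k)$ has probability $\pi_\rho/(K\pi')$. A product of distinct columns involves distinct periods, so $\pi_\rho$ cancels from its mean. Symmetry of the labels gives the remaining assertions about means, and exchangeability. Sparsity holds because $\psi_{iAk}(c)=0$ unless some unit of $N_i\setminus\hat N_i$ has label $k$.

For the scale in part 1, apply Hoeffding's inequality to the marks given the labels, using the operator bound in (3). Then apply (T1) to the conditional mean as a function of the labels.

For part 2, let $F=v^\top\prod_{k\in J}\theta^{\rho,k}$. Labels and marks are independent, so
$$
\operatorname{Var}F\le\mathbb E\operatorname{Var}(F\mid\text{marks})+\mathbb E\operatorname{Var}(F\mid\text{labels}).
$$
The first term is $\lesssim h^{2|J|}|v|^2$ by (T1). For the second, apply (T4) with $F_t$ obtained by deleting period $t$. Deletion changes at most one column. Therefore, by (3),
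$$
\sum_t(F-F_t)^2\le\frac{K^2h^2}T\sum_{k\in J}\sum_{t}\Big(\sum_{(i,A)\in\mathcal H}y_{iA,t}\,v_i\psi_{iAk}\prod_{k'\in J\setminus\{k\}}\theta_i^{\rho,k'}\Big)^2\lesssim h^{2|J|}|v|^2.
$$

For part 3, distinct columns use distinct windows. Given $\xi_t$, the deviation of $v^\top H_t$ from its mean has scale $\lesssim|v|$ by (T1). By (6), that mean is at most
$$
|v^\top q_t|+\max_\xi\Big|\sum_{(i,A)\in\mathcal H}y_{iA,t}\,v_i\phi_{iA}(c^\rho,\xi)\Big|
$$
in absolute value. The grid has bounded size. So (3) and (4) bound the sum over $t$ of the squares of these quantities by $\lesssim T(v^\top\Sigma v+|v|^2)$. Hoeffding's lemma and independence over $t$ finish the proof. ∎

Write $\mathsf E$, $\mathsf{Var}$ and $\mathsf{Cov}$ for moments given the analyst's current information. On vectors they act coordinatewise. The symbol $\mathbb E$ now also averages over the prior.

By Lemma 2(1), $\langle\theta^1\rangle$ differs from its mean in (7) by $\lesssim1/m$ in mean square. Hence the estimator $\hat\mu_0+KT^{-1/2}\mathsf E\langle\theta^1\rangle$ proves Theorem 1, provided we reveal replicates so that
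$$
\mathbb E\,\mathsf{Var}\langle\theta^1\rangle\lesssim M^{-1/K}. \tag{8}
$$

### A.5 Separated bands are nearly independent

Set $R=M^{30K^2}$ and $L=2K+2$. Since $LK+1\le3K^2$, (2) gives
$$
R^{LK+1}\le Cm. \tag{9}
$$
For $G\subseteq[m]$ and $1\le l<L$, let $B_l^G$ be the spectral projection of $\Sigma_{G\times G}$ for eigenvalues in $(mR^{-l},mR^{1-l}]$. Let $B_L^G$ be the projection for the remaining eigenvalues, which are at most $mR^{1-L}$. Extend these matrices by zero outside $G$, and call $l$ their *band*.

The projections sum to the coordinate projection on $G$. For $l<L$, the first $l$ of them have total rank at most $R^l$, because $\operatorname{tr}\Sigma\le m$. Each $B=B_l^G$ satisfies
$$
\|B\Sigma B\|\le mR^{1-l},\qquad(B\Sigma B)_{ii}\le\Sigma_{ii}\le1. \tag{10}
$$

A *stage* starts from a list of such projections, determined by the analyst's information. It reveals an anchor $\rho_0$ and sets $a=Z^{\rho_0,1}$. It then reveals $\nu$ of its own $M'$ small replicates, with $\nu$ uniform on $\{0,\dots,M'-1\}$. A *band variable* is a vector $B(\theta^k-a)$ with $B$ in the list.

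Let $h_0=1/\pi_{\rho_0}\le8M$, and let $h\lesssim M^{6K}$ be the inverse weight of a small replicate $\rho$. Apply Lemma 2(1) and 2(3) at the start of the stage with $v=Be_i$, and use (10). Overwhelmingly,
$$
\|a\|_\infty+\|B(\theta^k-a)\|_\infty\lesssim h_0,\qquad
\|B(\theta^{\rho,k}-a)\|_\infty+\|B\zeta^{\rho,k}\|_\infty\lesssim h. \tag{11}
$$

**Lemma 3.** *Let $f$ be a product of at most $K$ band variables from bands below $l$. Let $g$ be a product of band variables from bands above $l$ that use distinct columns. At the end of the stage,*
$$
\mathbb E\langle|\mathsf{Cov}(f,g)|\rangle\lesssim M^{-3K}.
$$

*Proof.* We may assume both products are nonempty. A subscript $j$ refers to the information after $j$ small replicates. Let $s$ be the vector of signs of $\mathsf{Cov}_j(f,g)$. The law of total covariance gives
$$
\mathbb E\langle|\mathsf{Cov}_j(f,g)|\rangle\le\mathbb E\langle s\,\mathsf{Cov}_{j+1}(f,g)\rangle+\mathbb E\big\langle|\mathsf E_{j+1}f-\mathsf E_jf|\,|\mathsf E_{j+1}g-\mathsf E_jg|\big\rangle. \tag{12}
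$$
Martingale increments are orthogonal. By Cauchy–Schwarz and (11), the last term has average $\lesssim M^{2K}/M'=M^{-3K}$ over $j$.

It remains to bound the first term for fixed $j$. Let $\rho$ be the next small replicate. If $g=\prod_bB_b(\theta^{k_b}-a)$, put
$$
\hat g=\prod_bB_b(Z^{\rho,k_b}-a),\qquad g^\rho=\prod_bB_b(\theta^{\rho,k_b}-a).
$$
Let $\mathcal C$ be the set of products obtained by replacing each factor of $f$ with any vector in the range of its projection that has supremum norm at most $C\ell^Ch_0$. By (11), we may replace $f$ with $f\,1\{f\in\mathcal C\}$ at negligible cost. Then $f$ and $\mathsf E_{j+1}f$ both lie in the convex hull of $\mathcal C$. Since $\hat g$ is known at step $j+1$,
$$
\mathbb E\langle s\,\mathsf{Cov}_{j+1}(f,g)\rangle=\mathbb E\langle s(f-\mathsf E_{j+1}f)(g-\hat g)\rangle\le2\,\mathbb E\sup_{x\in\mathcal C}|\langle sx(g-\hat g)\rangle|. \tag{13}
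$$
Both $s$ and $\mathcal C$ are measurable with respect to $\mathcal G$ at step $j$. We split $g-\hat g$ at $g^\rho$.

*The difference $\hat g-g^\rho$.* Replacing one factor at a time writes it as $\sum_bD_b\,(B_b\zeta^{\rho,k_b})$. Here $\|D_b\|_\infty\lesssim h^{K-1}$. Given $\mathcal G$, the labels and the marks, $D_b$ is independent of $\zeta^{\rho,k_b}$.

The band of $B_b$ exceeds $l$. By Lemma 2(3), (9) and (10), the variable $\langle sxD_b\,(B_b\zeta^{\rho,k_b})\rangle$ has conditional scale $\lesssim h^{2K}R^{-l/2}$ for each $x\in\mathcal C$. Each factor of $x$ ranges over a ball of dimension at most $R^{l-1}$. By (T2), the expected supremum is $\lesssim h^{2K}R^{-1/2}$.

*The difference $g^\rho-g$.* Each $B_b$ equals either $P_b$ or a coordinate projection minus $P_b$, where $P_b$ is a projection of rank at most $R^L$. Let $\bar\theta$ be the mean in Lemma 2 at step $j$. For $\rho'\in\{\rho,*\}$, that lemma gives $\mathbb E|P_b(\theta^{\rho',k}-\bar\theta)|^2\lesssim h^2R^L$, and the coordinates of this vector are overwhelmingly $\lesssim h$. Replacing every $P_b\theta^{\rho',k_b}$ by $P_b\bar\theta$ therefore costs $\lesssim h^{2K}(R^L/m)^{1/2}$ in (13).

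After the replacement, the difference has the form
$$
\sum_{J\subseteq[K]}D_J\Big(\prod_{k\in J}\theta^{\rho,k}-\prod_{k\in J}\theta^{*,k}\Big),
$$
where $D_J$ is $\mathcal G$-measurable and $\|D_J\|_\infty\lesssim h^{K-|J|}$. By Lemma 2(2), it has conditional mean zero and covariance norm $\lesssim h^{2K}$. The set $s\mathcal C$ spans a space of dimension at most $R^{LK}$, and its elements have norm $\lesssim h^K\sqrt m$. Projecting onto this space bounds the expected supremum by $\lesssim h^{2K}(R^{LK}/m)^{1/2}$.

By (9), every contribution to (13) is $\lesssim h^{2K}R^{-1/2}\lesssim M^{12K^2-15K^2}\le M^{-3K}$. ∎

### A.6 Finding a known band

**Lemma 4.** *Suppose a stage's list contains every $B_l^{[m]}$ and, for $j=1,\dots,d+1$, a projection $Q_j$ of band $4j$. At the end of the stage,*
$$
\mathbb E\Big\langle\prod_{j=1}^{d+1}\big|\mathsf{Cov}(Q_j\theta^2,\theta^1)\big|\Big\rangle\lesssim M^{-2K}.
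$$

*Proof.* Put $u_j=Q_j\theta^{d+1+j}-\mathsf EQ_j\theta^{d+1+j}$, a centered band variable. Sparsity gives the exact identity
$$
\mathsf E\Big[\prod_{j=1}^{d+1}u_j\prod_{k=1}^{d+1}\theta^k\Big]=0. \tag{14}
$$
Substitute $\theta^k=a+\sum_lx^{k,l}$, where $x^{k,l}=B_l^{[m]}(\theta^k-a)$, and expand.

If a term has no factor in band $l$, Lemma 3 lets us *cut* it there, replacing its posterior expectation by the product of the expectations on the two sides. All other multipliers are coordinates of $a$ or posterior moments, of total degree at most $K$. By (11), each cut costs $\lesssim M^KM^{-3K}$ in the norm $\mathbb E\langle|\cdot|\rangle$.

Consider the disjoint triples $\{4j-1,4j,4j+1\}$. Suppose a term has no factor $x^{k,l}$ in the $j$th triple. Cutting at $4j+1$ and $4j-1$ isolates $\mathsf Eu_j=0$, so the term is negligible.

In every other term, the $d+1$ factors $x^{k,l}$ occupy the $d+1$ triples, one each. Cutting at the bands $4j+2$ turns such a term into a product of $d+1$ covariances $\mathsf E[u_jx^{k,l}]$.

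Sum each covariance over the three bands of its triple. The result is $\mathsf E[u_j\theta^k]$ up to $\lesssim M^{-3K}$, because Lemma 3 applies to all other bands. By exchangeability, $\mathsf E[u_j\theta^k]=\mathsf{Cov}(Q_j\theta^2,\theta^1)$. So the left side of (14) equals $(d+1)!\prod_j\mathsf{Cov}(Q_j\theta^2,\theta^1)$ up to $\lesssim M^{-2K}$. ∎

**Lemma 5.** *Using at most $M$ stages with ordinary anchors, the analyst can find sets $G_1,\dots,G_{d+1}\subseteq[m]$ such that*
$$
\frac1m\,\mathbb E\Big|[m]\setminus\bigcup_jG_j\Big|\lesssim M^{-K},\qquad
\mathbb E\big\langle\mathsf{Var}(B_{4j}^{G_j}\theta^1)\big\rangle\lesssim M^{-1}\quad\text{for every }j.
$$

*Proof.* Maintain dictionaries $\mathcal D_1,\dots,\mathcal D_{d+1}$, each initially containing only the zero matrix. A stage's list consists of the dictionaries and the $B_l^{[m]}$. At the end of each stage, define
$$
V_i=\mathsf{Var}\,\theta_i^1,\qquad U_{ij}=\min_{Q\in\mathcal D_j}\mathsf{Var}\big(\theta_i^1-(Q\theta^2)_i\big),\qquad G_j=\{i:V_i-U_{ij}\le1/M\}.
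$$
Then add $B_{4j}^{G_j}$ to $\mathcal D_j$, and let $U_{ij}'$ be the new minimum. Stop after a stage chosen uniformly from $[M]$.

If $i$ lies in no $G_j$, each old dictionary contains a $Q_j$ with $\mathsf{Cov}((Q_j\theta^2)_i,\theta^1_i)>1/(2M)$. There are at most $M^{d+1}$ choices of $(Q_j)$. Lemma 4 and Markov's inequality bound the expected fraction of such units by $\lesssim M^{2(d+1)}M^{-2K}=M^{-K}$.

The quantity $\mathbb E\langle U_{\cdot j}\rangle$ is nonnegative and initially $\lesssim1$. It cannot increase when information is revealed or a dictionary grows. At the random final stage we therefore have $\mathbb E\langle U_{\cdot j}-U'_{\cdot j}\rangle\lesssim1/M$.

Write $B=B_{4j}^{G_j}$. Since $B$ is an orthogonal projection supported on $G_j$,
$$
\begin{aligned}
\langle\mathsf{Var}(B\theta^1)\rangle-\langle\mathsf{Var}(B(\theta^1-\theta^2))\rangle
&=\frac1m\sum_{i\in G_j}\Big\{V_i-\mathsf{Var}\big(\theta^1_i-(B\theta^2)_i\big)\Big\}\\
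&\le\frac1M+\langle U_{\cdot j}-U'_{\cdot j}\rangle.
\end{aligned}
$$
By Lemma 2(1), the subtracted term on the left has expectation $\lesssim R^L/m\lesssim1/M$. ∎

### A.7 Using the known band

**Lemma 6.** *After the stages of Lemma 5, run one more stage with the large anchor and the list of all $B_l^{G_j}$. Then (8) holds.*

*Proof.* Now $h_0=8$, so $a$ and all band variables have supremum norm $\lesssim1$. Fix $j$. On $G_j$, write
$$
\theta^k=a+\sigma^k+\epsilon^k+\eta^k,
$$
where the last three terms are the components of $\theta^k-a$ in the bands below, equal to, and above $4j$. Set them to zero outside $G_j$.

Lemma 5 and exchangeability give $\mathbb E\langle\mathsf{Var}\,\epsilon^k\rangle\lesssim1/M$, since further information cannot increase this quantity. Lemma 2(1) gives $\mathbb E\langle(\sigma^k-\sigma^1)^2\rangle\lesssim R^L/m\lesssim1/M$.

Put $\sigma=\sigma^1$ and $X^k=\theta^k-\sigma$. On $G_j$, the vector $X^k$ differs from $a+\mathsf E\epsilon^k+\eta^k$ by $\lesssim M^{-1/2}$ in root mean square. Apply Lemma 3 at band $4j$. For $r\le K$ and $J\subseteq[2d+1]$, it yields
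$$
\mathbb E\Big\langle1_{G_j}\Big|\mathsf{Cov}\Big((\sigma)^r,\prod_{k\in J}X^k\Big)\Big|\Big\rangle\lesssim M^{-1/2}. \tag{15}
$$

Let $\sigma'$ and $\sigma''$ be independent posterior draws of $\sigma$, also independent of $\theta$ given the analyst's information. Apply (1) coordinatewise with $x_k=X^k$, $u=\sigma'$ and $u'=\sigma''$. Multiply by $\sigma'-\sigma''$ and take posterior expectations.

In a term with $|J|>d$, (15) lets us replace $\sigma'$ by the actual $\sigma$ at cost $\lesssim M^{-1/2}$. The term then contains $\prod_{k\in J}\theta^k=0$. In a term with $|J|\le d$, replace $\sigma''$ instead, which produces $\prod_{k\in J^c}\theta^k=0$. Hence $\mathbb E\langle(\sigma'-\sigma'')^{2d+2}\rangle\lesssim M^{-1/2}$. By Jensen's inequality,
$$
\mathbb E\langle\mathsf{Var}\,\sigma\rangle\lesssim M^{-1/K}.
$$

Choose disjoint sets $G_j'\subseteq G_j$ with the same union, before the final stage. The contributions of $\sigma$ and $\epsilon^1$ to $\langle1_{G_j'}\theta^1\rangle$ have expected posterior variance $\lesssim M^{-1/K}$, and the contribution of $a$ is known.

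For $\eta^1$, apply Lemma 2(1) and 2(3) at the start of the stage with $v=m^{-1}\sum_{l>4j}B_l^{G_j}1_{G_j'}$. By (9) and (10), $\mathbb E\langle1_{G_j'}\eta^1\rangle^2\lesssim1/R$. Units outside all the sets contribute $\lesssim M^{-K}$ in mean square, by Lemma 5. Adding these boundedly many contributions gives (8). ∎

Since $M^{-1/K}\le\min(n,T)^{-\gamma_d}$, Theorem 1 follows. ∎

## Appendix B. Proofs of the lower bounds

Write $\bar W_t=n^{-1}\sum_jW_{j,t}$. Suppose the potential outcomes are drawn from a prior before the experiment. The likelihood under an adaptive design is then the product of the design's assignment probabilities and the outcome density for a fixed assignment matrix, evaluated at the realized matrix. The assignment probabilities cancel from likelihood ratios and posteriors. We extend designs and estimators arbitrarily to outcomes outside $[-1,1]$.

### B.1 Proof of Proposition 1

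Choose $u$ uniformly from $[n]$, read unit indices modulo $n$, and set
$$
Y_{i,t}(w)=(\alpha_t+e_{i,t}+hw_{i+u,t})/3,\qquad|h|\le1.
$$
The $\alpha_t$ and $e_{i,t}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has location score $s(x)=\pi\tan(\pi x/2)$ and Fisher information $\pi^2$. Every such array lies in $\mathcal Y_{1,1}$ and has $\tau=2h/3$.

Reveal separately $\alpha_t+h\bar W_t$ and $e_{i,t}+h(W_{i+u,t}-\bar W_t)$. For each $u$, the square root of their density is compactly supported and Lipschitz in $h$. The model is therefore differentiable in quadratic mean at $h=0$, with score
$$
\sum_t\bar W_t\,s(\alpha_t)+\sum_{i,t}(W_{i+u,t}-\bar W_t)\,s(e_{i,t}).
$$
We may assume that the worst-case variance is finite. In a model that is differentiable in quadratic mean, the mean of a statistic with locally bounded second moment has derivative equal to its covariance with the score (Ibragimov and Has'minskii, 1981, Section I.7).

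The law at $h=0$ does not depend on $u$, and the second sum averages to zero over $u$. Unbiasedness therefore gives
$$
\frac23=\mathbb E_0\Big[\hat\tau\sum_t\bar W_t\,s(\alpha_t)\Big]\le(\mathbb E_0\hat\tau^2)^{1/2}\,\pi\sqrt T,
$$
because the sum is a martingale. Since $\tau=0$ at $h=0$, the claim follows. ∎

### B.2 Proof of Theorem 2

Constants here depend only on $d$, and all $o(1)$ terms are uniform in $T$.

**The polynomial.** The numerator of the diagonal Padé approximant of $e^x$ is
$$
P(x)=\sum_{r=0}^dp_rx^r,\qquad p_r=\frac{(2d-r)!\,d!}{(2d)!\,r!\,(d-r)!}.
$$
It satisfies $p_0=1$, $p_1=1/2$, $0<p_r\le2^{-r}$, and (Baker and Graves-Morris, 1996)
$$
P(x)e^{-x/2}-P(-x)e^{x/2}=O(x^{2d+1})\quad\text{as }x\to0. \tag{16}
$$

**The two priors.** For a small constant $c_0$, set
$$
\Delta=c_0(n\log n)^{-1/(4d+4)},\qquad b=\Big\lfloor\frac1{144\Delta^2\log n}\Big\rfloor,\qquad\sigma=\frac1{3(d+2)\sqrt\ell}.
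$$
Form $\lfloor n/b\rfloor$ blocks of $b$ units, and give any remaining units zero outcomes. For $i$ in block $\beta$, let
$$
Y_{i,t}(w)=\sigma\Big(\alpha_t+\alpha_{\beta,t}+\sum_{l=1}^dg_{i,l,t}\,w_{j(i,l),t}\Big).
$$
The $\alpha$'s are standard normal and the $j(i,l)$ are uniform on $[n]$, all independently. The arrays $g$ are independent of these and across blocks.

To define their law within a block, put $S_l=T^{-1/2}\sum_{i,t}g_{i,l,t}$ and
$$
h_\pm=\sum_{r=0}^dp_r(\pm\Delta)^rS_1\cdots S_r,\qquad
\tilde h_\pm=1+(h_\pm-1)\,1\Big\{\max_l|S_l|\le6\sqrt{b\log n}\Big\}.
$$
Under the standard normal law for $g$, the $S_l$ are independent $\mathcal N(0,b)$. Symmetry gives $\mathbb E\tilde h_\pm=1$, and the choice of $b$ gives $1/2\le\tilde h_\pm\le3/2$. Gaussian tails give $\mathbb E|\tilde h_\pm-h_\pm|^4\le Cn^{-9}$. Prior $\pm$ gives each block's array the density $\tilde h_\pm$ relative to the standard normal law.

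Both priors put mass $1-o(1)$ on $\mathcal Y_{d,1}$. Indeed, with that probability all the $\alpha$'s and $g$'s are at most $3\sqrt\ell$ in absolute value. Also, the number of times a given unit is chosen as a neighbor is $\mathrm{Binomial}(n'd,1/n)$ for some $n'\le n$, which exceeds $\log n-1$ with probability $o(1/n)$.

In each block, $\sum_lS_l$ has mean $\pm(1-o(1))\Delta b/2$ and variance $O(b)$. Moreover, $\tau$ is $2\sigma/(n\sqrt T)$ times the sum of these variables over blocks. Since $b=o(n)$ and $\Delta\sqrt n\to\infty$,
$$
\tau=\pm\sigma\Delta T^{-1/2}(1+o_{\mathbb P}(1)). \tag{17}
$$

**The likelihoods.** Under prior $\pm$, reveal separately
$$
\alpha_t'=\alpha_t\pm\frac{\Delta\bar W_t}{2\sqrt T},\qquad X_{i,t}=Y_{i,t}/\sigma-\alpha'_t.
$$
Call the resulting laws $\mathbb P_\pm$. For fixed assignments $w$, the sequence $\alpha'$ and the different blocks of $X$ are independent.

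Let $q_a$ be the density of one block's array
$$
\alpha_{\beta,t}+\sum_lg_{i,l,t}w_{j(i,l),t}+a\bar w_t/\sqrt T
$$
when $g$ is standard normal. It is Gaussian and independent over time, with covariance $\Gamma=\mathbf 1\mathbf 1^\top+d\,\mathrm{Id}$ whatever the neighbors are. Thus $q_a/q_0=e(a)=\exp(aU-a^2V/2)$, where
$$
U=T^{-1/2}\sum_t\bar w_t\,\mathbf 1^\top\Gamma^{-1}X_t,\qquad V=\frac b{b+d}\cdot\frac1T\sum_t\bar w_t^2\le1.
$$

Weighting the law of $g$ by $S_1\cdots S_r$ produces the signed density $\partial_a^rq_a$. To see this, add $u_l/\sqrt T$ to every $g_{i,l,t}$. The weight $S_1\cdots S_r$ is the mixed derivative in $u_1,\dots,u_r$, at zero, of the resulting likelihood ratio. Given the neighbors, the corresponding derivative of the outcome density is multilinear in the $r$ shift arrays $(w_{j(i,l),t}/\sqrt T)_{i,t}$. These arrays are independent over $l$, and each has mean $(\bar w_t/\sqrt T)_{i,t}$. Averaging proves the claim.

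Relative to $q_0$, the untruncated weights therefore give
$$
L_\pm=\sum_{r=0}^dp_r(\pm\Delta)^re^{(r)}(\mp\Delta/2).
$$
As a function of complex $\Delta$, the difference $L_+-L_-$ is entire and is bounded by $Ce^{C|U|}$ on the unit disc. By (16), it vanishes to order $2d+1$ at zero. The Schwarz lemma gives
$$
|L_+-L_-|\le C\Delta^{2d+1}e^{C|U|}. \tag{18}
$$
The true likelihood ratios are $\tilde L_\pm=L_\pm+e(\mp\Delta/2)D_\pm$. Here $D_\pm$ is the conditional mean of $\tilde h_\pm-h_\pm$ given the data, in the Gaussian model $q_{\mp\Delta/2}$. Also $\tilde L_-\ge e(\Delta/2)/2$.

**The divergence.** Let $\mathbb Q_\beta$ be the adaptive experiment in which block $\beta$ follows $q_0$ and everything else follows prior $+$. Under $\mathbb Q_\beta$, the variable $U$ is a sum of conditionally Gaussian martingale increments, each of variance at most $1/T$. Hence $\mathbb Ee^{C|U|}$ is bounded. Both $\tilde L_+$ and $\tilde L_-$ have mean one under $\mathbb Q_\beta$.

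The sequence $\alpha'$ contributes at most $\Delta^2/2$ to the divergence. Using $x\log(x/y)-x+y\le(x-y)^2/y$ for each block,
$$
\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le\frac{\Delta^2}2+\sum_\beta\mathbb E_{\mathbb Q_\beta}\frac{(\tilde L_+-\tilde L_-)^2}{\tilde L_-}.
$$
Jensen's inequality gives $\mathbb E_{\mathbb Q_\beta}[e(\mp\Delta/2)D_\pm^4]\le Cn^{-9}$. By Cauchy–Schwarz and (18), each summand is at most $C(\Delta^{4d+2}+n^{-4})$. Therefore
$$
\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le Cn\Delta^{4d+4}\log n+o(1)=Cc_0^{4d+4}+o(1).
$$

Choose $c_0$ so that this is eventually at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator then has the wrong sign, or is zero, with probability at least $1/4$ under one of the priors.

By (17), with probability at least $1/4-o(1)$ under that prior, the array lies in $\mathcal Y_{d,1}$ and $|\hat\tau-\tau|\ge\sigma\Delta/(2\sqrt T)$. The worst-case risk over $\mathcal Y_{d,1}\subseteq\mathcal Y_{d,p}$ is thus at least $c\sigma^2\Delta^2/T$, as claimed. ∎

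### B.3 Proof of Corollary 1

The classes $\mathcal Y_{d,p}$ increase with $d$. If $d_n\le d$ for all $n$, Theorem 1 gives the claim with $\gamma=\kappa\gamma_d/2$.

If $(d_n)$ is unbounded, fix any $\gamma>0$ and choose $d$ with $1/(2d+2)<\gamma$. Along the infinite subsequence on which $d_n\ge d$, Theorem 2 eventually gives $T_n\mathcal R_{d_n,p}(n,T_n)>n^{-\gamma}$. ∎
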